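\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage{framed}
\usepackage[T1]{fontenc}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\vt}{\mathcal{V}}
\newcommand{\HV}{H_{\mathcal{V}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{The exact range of one-step forecasts in v-transform models}
\author{Claude}
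\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Return models built from v-transforms prescribe a marginal distribution and a process for a volatility proxy, and then draw the directions of the returns independently. The one-step forecasts that become possible when this independence is dropped are determined exactly. For any stationary ergodic proxy process, a specification of forecast distributions that is consistent with the margin and the proxy process is realized by a stationary model if and only if its expected log-score gain over the independent model is at most the entropy $H\leq\ln 2$ of the v-transform. For a Gaussian ARMA proxy, the one-step mean squared prediction error cannot fall below $e^{-2H}$ times the innovation variance, and an explicit model with leverage attains this bound. The result also characterizes the ergodic processes that are absolute values of GARCH-type processes with Gaussian innovations, where volatility may be any function of past returns. In particular, every stochastic volatility model with stationary ergodic log-normal volatility, independent Gaussian noise and kurtosis at most 48 has the same absolute returns, in law, as such a process.
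\end{abstract}

\section{Introduction}\label{sec:intro}

In this paper we determine how far the one-step forecasts of the v-transform models of \citet{mcneil21} can be improved while their marginal distribution and their volatility process are left unchanged. We have two aims. The first is to find a necessary and sufficient condition for given forecast distributions to be attainable. The second is to construct explicit models that reach the limit.

Let $(X_t)$ be a strictly stationary return series with continuous marginal distribution function $F_X$, and let $U_t=F_X(X_t)$. A v-transform $\vt$ folds the unit interval at a fulcrum $\delta$ and preserves the uniform distribution. The series $V_t=\vt(U_t)$ is a volatility proxy on the uniform scale, and $S_t=\ind{U_t\leq\delta}$ is the direction of the return. \citet{mcneil21} specifies a copula process for $(V_t)$, taking $Z_t=\Phi^{-1}(V_t)$ to be Gaussian ARMA in his VT-ARMA model. He recovers $(U_t)$ by drawing the directions independently given $(V_t)$.

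Under this \emph{independent inversion}, past directions add nothing to a forecast based on past values of the proxy. For a linear v-transform the directions are independent of the whole proxy process, so there is no leverage effect. Other inversions have the same margin and the same law for $(V_t)$, but make better forecasts possible. We show that a single number governs all of them, namely the entropy $\HV\leq\ln2$ of the direction given the proxy. If $(V_t)$ is stationary and ergodic, a consistent specification of forecast distributions is realized by a stationary inversion if and only if its expected log-score gain is at most $\HV$ (Theorem~\ref{thm:main}). The forecasts may have any shape, they are realized exactly, and the boundary case is included.

For a VT-ARMA process with innovation variance $\sigma_\epsilon^2$, the least possible one-step mean squared error in predicting $Z_t$ is $e^{-2\HV}\sigma_\epsilon^2$ (Theorem~\ref{thm:arma}). This equals $\sigma_\epsilon^2/4$ for the symmetric v-transform. It is attained by a one-parameter extension of the model that has leverage and an explicit conditional likelihood.

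The result also bears on the division of volatility models into stochastic volatility models \citep{taylor94} and GARCH-type models \citep{engle82,bollerslev86}. We characterize the ergodic processes that arise as absolute values of GARCH-type processes with Gaussian innovations, allowing volatility to be any function of past returns (Theorem~\ref{thm:garch}). The absolute returns of a stochastic volatility model with ergodic volatility and independent Gaussian noise arise in this way exactly when each of them carries at most one bit of new information about current volatility.

Independent inversion has been combined with D-vine copulas by \citet{bladt22} and \citet{dias24}. The closest work on dependent inversion is \citet{mn26}, who derive the copula densities it produces in a fixed dimension. A recent preprint on Chatterjee's rank correlation \citep{chatterjee27} finds the exact range of the direction, volatility and leverage parts of the dependence in a pair of returns. Our problem differs in that the law of the entire proxy process is prescribed and forecasts use the entire past.

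Our tools come from information theory. The necessity of our condition is a stationary version of a known constraint, which appears in competitive prediction \citep{weissman03}, in source coding with feedforward \citep{vp07} and in repeated games \citep{ghn06}. The value $e^{-2H}\sigma_\epsilon^2$ is the Gaussian distortion-rate function with feedforward at rate $H$. Our recursion combines the posterior matching map of \citet{sf11} with arithmetic coding. The closest precedent is the feedforward code of \citet{shayevitz10} for memoryless sources; related ideas appear in \citet{mw04} and in bits-back coding \citep{townsend19}. The achievability results in this literature are asymptotic, and approach a target performance as the block length or horizon grows. What is new here, to our knowledge, is the sufficiency half of Theorem~\ref{thm:main}. It gives a single stationary process with exactly the prescribed proxy law and exactly the prescribed forecasts, even when the constraint holds with equality, and it needs no smoothness or mixing conditions.

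Section~\ref{sec:motivating} introduces the mechanism through an example. Section~\ref{sec:general} contains the characterization and the general construction. These are applied to VT-ARMA processes in Section~\ref{sec:arma} and to GARCH-type processes in Section~\ref{sec:garch}, and Section~\ref{sec:conclusion} concludes. All proofs are collected in Appendix~\ref{sec:proofs}.

\section{A motivating example}\label{sec:motivating}

Throughout, time runs over $\mathbb{Z}$ and $\bm X_{<t}$ denotes $(X_s)_{s<t}$. A strictly stationary process $(X_t)$ is of \emph{GARCH type} if $X_t=\sigma_t\xi_t$, where $\sigma_t>0$ is a measurable function of $\bm X_{<t}$ and $\xi_t$ is standard normal and independent of $\bm X_{<t}$.

We ask whether such a process can have Student $t_\nu$ margins and iid absolute values. Its volatility would vary, yet no function of past absolute returns would help to predict it. The Student margin requires $\nu/\sigma_t^2\sim\chi^2_\nu$, so each day needs a continuously distributed volatility that is independent of all past absolute returns. Each day supplies only one new sign.

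The solution is to reuse the part of $\sigma_t$ that $|X_t|$ does not reveal. Let $\bar G_k$ be the $\chi^2_k$ survival function, let $(\xi_t)$ be iid standard normal, put $S_t=\ind{X_t\leq0}$ and consider the recursion
\begin{equation}\label{eq:student}
X_t=\sigma_t\xi_t,\qquad
\bar G_\nu\!\left(\frac{\nu}{\sigma_{t+1}^2}\right)=\frac12S_t+\frac12\,\bar G_{\nu+1}\!\left(\frac{\nu+X_t^2}{\sigma_t^2}\right).
\end{equation}
Suppose that $\nu/\sigma_t^2$ is $\chi^2_\nu$ and independent of past absolute returns. Then $(\nu+X_t^2)/\sigma_t^2=\nu/\sigma_t^2+\xi_t^2$ is $\chi^2_{\nu+1}$ and independent of $|X_t|$, by the usual independence of a sum and a ratio of gamma variables. The right-hand side of the second equation is therefore uniform and independent of $(|X_s|)_{s\leq t}$, and the supposition holds again at time $t+1$.

It is less clear whether $\sigma_t$ is determined by past returns or remains partly latent. The answer depends on the function
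\begin{equation}\label{eq:Inu}
\mathcal I(\nu)=\int_{\nu/2}^{(\nu+1)/2}\bigl(x\psi'(x)-1\bigr)\,\rd x ,
\end{equation}
where $\psi$ is the digamma function.

\begin{proposition}\label{prop:student}
The equation $\mathcal I(\nu)=\ln2$ has a unique root $\nu^*$, and $\nu^*<1$. For every $\nu>0$, recursion~\eqref{eq:student} has a stationary ergodic solution with $t_\nu$ margins and iid absolute values. If $\nu\geq\nu^*$, this solution is of GARCH type. If $\nu<\nu^*$, no GARCH-type process has $t_\nu$ margins and iid absolute values.
\end{proposition}

Numerically $\nu^*\approx0.63$. The quantity $\mathcal I(\nu)$ is the information that a return carries about its own volatility, while $\ln2$ is the entropy of a sign. The next section shows that this comparison is decisive in general.

\section{Forecasts under stochastic inversion}\label{sec:general}

\subsection{Inversions and the entropy of a v-transform}

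A v-transform is a continuous map $\vt:[0,1]\to[0,1]$ that preserves Lebesgue measure, decreases strictly from 1 to 0 on $[0,\delta]$ and increases strictly from 0 to 1 on $[\delta,1]$. Write $\vt^{-1}$ for the inverse of its left branch. A point $u$ is determined by $v=\vt(u)$ and $s=\ind{u\leq\delta}$ through
\begin{equation}\label{eq:recover}
u=\vt^{-1}(v)+(1-s)v ,
\end{equation}
and we identify $u$ with $(v,s)$. For uniform $U$, let $\Delta(v)=\P(U\leq\delta\mid\vt(U)=v)$ be the conditional down probability. Put $p(v,1)=\Delta(v)$ and $p(v,0)=1-\Delta(v)$.

\begin{definition}[Entropy of a v-transform]
With $h(x)=-x\ln x-(1-x)\ln(1-x)$, the entropy of $\vt$ is $\HV=\int_0^1h(\Delta(v))\,\rd v$.
\end{definition}

Since $\Delta$ has mean $\delta$, Jensen's inequality gives $\HV\leq h(\delta)\leq\ln2$. The linear v-transform has $\Delta\equiv\delta$ and $\HV=h(\delta)$. The symmetric v-transform $\vt(u)=|2u-1|$ has $\HV=\ln2$.

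Now fix a strictly stationary process $(V_t)$ with uniform margins, and let $P_t$ be the conditional law of $V_t$ given $\bm V_{<t}$.

\begin{definition}[Inversion and causal inversion]
An \emph{inversion} is a strictly stationary process $(U_t)$ with uniform margins such that $(\vt(U_t))$ has the law of $(V_t)$. We then write $V_t=\vt(U_t)$, $S_t=\ind{U_t\leq\delta}$ and $\F_t=\sigma(U_s:s\leq t)$. Its \emph{forecast} $Q_t$ is the conditional law of $U_t$ given $\F_{t-1}$. The inversion is \emph{causal} if $\P(S_t=1\mid\F_{t-1},V_t)=\Delta(V_t)$.
\end{definition}

The independent inversion is causal, and its forecast is $Q_t^*(\rd v,s)=p(v,s)P_t(\rd v)$. In any causal inversion the direction is chosen by the same rule as in \citet{mcneil21}, but it may be related to \emph{future} values of the proxy. If $\vt$ is symmetric and $F_X$ is symmetric about zero with finite mean, every causal inversion gives a martingale difference series $X_t=F_X^{-1}(U_t)$.

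\subsection{Characterizing the attainable forecasts}

The forecasts of an inversion must average out to the prescribed margin and proxy dynamics. The next definition records these two requirements. We write $D$ for relative entropy.

\begin{definition}[Forecast specification and gain]\label{def:spec}
A \emph{forecast specification} is the law $\Pi$ of a pair $(\bm V_{<0},Q)$, where $Q$ is a random probability measure on $[0,1]$, with the following property. If $U$ is drawn from $Q$ given the pair, then $U$ is uniform and $(\bm V_{<0},\vt(U))$ has the law of $(\bm V_{<0},V_0)$. The \emph{gain} of $\Pi$ is
\[
G(\Pi)=\E\,D(Q\,\|\,Q_0^*)\in[0,\infty].
\]
An inversion \emph{realizes} $\Pi$ if $(\bm V_{<0},Q_0)$ has law $\Pi$.
\end{definition}

Every inversion realizes exactly one specification. Its gain is the expected amount by which its log predictive score exceeds that of $Q_t^*$, and this is unaffected by the choice of $F_X$.

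\begin{theorem}\label{thm:main}
Let $\vt$ be a v-transform and let $(V_t)$ be strictly stationary and ergodic with uniform margins. A forecast specification $\Pi$ is realized by some inversion if and only if
\[
G(\Pi)\leq\HV .
\]
\end{theorem}

If $Q$ has the form $p(v,s)Q'(\rd v)$, any inversion that realizes $\Pi$ is causal, so the theorem also characterizes the forecasts of causal inversions. For any one-step loss, such as the quantile loss used for value-at-risk, it reduces optimization over stationary inversions to a one-period problem with the constraint $G\leq\HV$.

\subsection{A recursive construction}\label{sec:construction}

The proof of Theorem~\ref{thm:main} needs slightly more generality. Let $(Y_t)$ be strictly stationary and ergodic with values in a compact metric space $\mathsf Y$, and let $P_t$ now be the conditional law of $Y_t$ given $\bm Y_{<t}$. Let $M_t$ be the product of $P_t$ and counting measure on $\{0,1\}$. For a process $(Y_t,S_t)$ with $S_t\in\{0,1\}$, let $\F_t$ be its natural filtration and $Q_t$ the conditional law of $(Y_t,S_t)$ given $\F_{t-1}$.

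A \emph{scheme} is the law of a pair $(\bm Y_{<0},q)$, where $q$ is a random probability measure on $\mathsf Y\times\{0,1\}$, such that $(\bm Y_{<0},Y)$ has the law of $(\bm Y_{<0},Y_0)$ when $(Y,S)$ is drawn from $q$. Put
\[
\lambda(q)=\int\ln\frac{\rd q}{\rd M_0}\,\rd q\;\geq-\ln2,\qquad \Lambda=\E\,\lambda(q),
\]
with $\lambda(q)=\infty$ unless $q\ll M_0$. A forecast specification is a scheme for $Y_t=V_t$. In that case $\rd Q_0^*/\rd M_0=p$, and uniformity of $U$ gives $\E\int(-\ln p)\,\rd Q=\HV$. Hence
\begin{equation}\label{eq:Lambda}
\Lambda=G(\Pi)-\HV .
\end{equation}

\begin{lemma}\label{lem:bound}
Every strictly stationary process $(Y_t,S_t)$ satisfies $\E\,\lambda(Q_0)\leq0$.
\end{lemma}

Schemes form a convex set, and we call its extreme points \emph{extreme schemes}. They are often easy to recognize. Suppose that $q$ takes values in a family, possibly depending on $\bm Y_{<0}$, in which a mixture of $\mathsf Y$-marginals determines the mixing distribution. If the scheme is the average of two schemes, both are carried by this family and both have mixture $P_0$ given the past, so they coincide. Such a scheme is therefore extreme.

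Now take a scheme with $\Lambda<\infty$. By the randomization lemma \citep[Lemma~3.22]{kallenberg02} we can write $q=q(\bm Y_{<0},\Theta)$, where $\Theta$ is uniform and independent of $\bm Y_{<0}$. Let $c_t(\theta;y,s)$ be a density of $q(\bm Y_{<t},\theta)$ with respect to $M_t$, chosen as a fixed jointly measurable function of $(\bm Y_{<t},\theta,y,s)$. The defining property of a scheme says that
\begin{equation}\label{eq:norm}
\sum_{s=0}^1\int_0^1c_t(\theta;y,s)\,\rd\theta=1
\end{equation}
for $P_t$-almost every $y$, almost surely. We set $c_t=1/2$ on the exceptional set, so that \eqref{eq:norm} holds identically.

\begin{framed}
\begin{algorithm}\label{alg:general}
Given the past and a state $\Theta_t\in[0,1]$:
\begin{enumerate}
\item Draw $(Y_t,S_t)$ from $q_t=q(\bm Y_{<t},\Theta_t)$.
\item Set $\Theta_{t+1}=f_t(\Theta_t)$, where
\[
f_t(\theta)=S_t\int_0^1c_t(x;Y_t,0)\,\rd x+\int_0^\theta c_t(x;Y_t,S_t)\,\rd x .
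\]
\end{enumerate}
\end{algorithm}
\end{framed}

The map $f_t$ is continuous and non-decreasing, and it is known once $\F_t$ is observed. The states that are compatible with the observations from time $m$ onwards therefore form an interval. Put $J_{t,t}=[0,1]$ and
\[
J_{m,t}=f_{t-1}\circ\cdots\circ f_m([0,1])\quad(m<t),\qquad J_t=\bigcap_{m\leq t}J_{m,t}.
\]

\begin{theorem}\label{thm:construction}
For a scheme with $\Lambda<\infty$, Algorithm~\ref{alg:general} has a strictly stationary version in which $(Y_t)$ has the prescribed law and $\Theta_t$ is uniform and independent of $\bm Y_{<t}$. This version has the following properties.
\begin{enumerate}
\item Given $\F_{t-1}$, the state $\Theta_t$ is uniform on $J_t$, which may be a single point. The length $|J_{1,n+1}|$ is the conditional density of $(Y_t,S_t)_{1\leq t\leq n}$ given $\bm Y_{<1}$, with respect to the successive kernels $M_1,\ldots,M_n$.
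\item If the scheme is extreme and $\Lambda\leq0$, then $Q_t=q_t$ almost surely.
\item If the scheme is extreme and $\Theta$ is a measurable function of $(\bm Y_{<0},q)$, the process is ergodic. If also $\Lambda\leq0$, then $\Theta_t$ is $\F_{t-1}$-measurable and $\limsup_n n^{-1}\ln|J_{1,n+1}|\leq\Lambda$ almost surely. If instead $\Lambda>0$, then $|J_t|>0$ almost surely and $\E\,\lambda(Q_0)=0$.
\end{enumerate}
\end{theorem}

Part 2 is the main step. The slope of $f_t$ is a likelihood, so an interval $J_t$ of positive length is rescaled at each step by the observer's predictive density. Stationarity forces the logarithm of this factor to have mean zero. When $\Lambda\leq0$, the observer then scores at least as well as someone who knows the state, which is possible only if their forecasts agree. Schemes that are not extreme are handled in the appendix by time-sharing between extreme ones.

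\section{VT-ARMA models with leverage}\label{sec:arma}

In this section $Z_t=\Phi^{-1}(V_t)$ is a causal and invertible Gaussian ARMA process with mean zero and variance one. Write $Z_t=\mu_t+\sigma_\epsilon e_t$, where $\mu_t=\E(Z_t\mid\bm Z_{<t})$ and the $e_t$ are iid standard normal. Under independent inversion the conditional law of $Z_t$ is $N(\mu_t,\sigma_\epsilon^2)$ \citep[Proposition~7]{mcneil21}. The following algorithm adds a parameter $\varrho\in(-1,1)$ and gives that model when $\varrho=0$.

\begin{framed}
\begin{algorithm}\label{alg:arma}
Given the past and a state $\Theta_t\in(0,1)$:
\begin{enumerate}
\item Draw an independent standard normal $\eta_t$. Set $e_t=\varrho\,\Phi^{-1}(\Theta_t)+\sqrt{1-\varrho^2}\,\eta_t$, $Z_t=\mu_t+\sigma_\epsilon e_t$ and $V_t=\Phi(Z_t)$.
\item Set $S_t=1$ with probability $\Delta(V_t)$ and $S_t=0$ otherwise. Form $U_t$ by~\eqref{eq:recover} and set $X_t=F_X^{-1}(U_t)$.
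\item Set $\Theta_{t+1}=f_t(\Theta_t)$, where
\[
f_t(\theta)=S_t\bigl(1-\Delta(V_t)\bigr)+p(V_t,S_t)\,\Phi\!\left(\frac{\Phi^{-1}(\theta)-\varrho e_t}{\sqrt{1-\varrho^2}}\right).
\]
\end{enumerate}
\end{algorithm}
\end{framed}

\subsection{Conditional distribution}

The behaviour of the model changes at the threshold $\varrho_*=\sqrt{1-e^{-2\HV}}$, which equals $\sqrt3/2$ for the symmetric v-transform.

\begin{proposition}\label{prop:arma}
For $0<|\varrho|<1$, Algorithm~\ref{alg:arma} has a stationary ergodic version that is a causal inversion. In particular, $(Z_t)$ has exactly the prescribed ARMA law and $X_t$ has distribution function $F_X$.
\begin{enumerate}
\item If $|\varrho|\leq\varrho_*$, then $\Theta_t$ is a function of past returns, the gain is $-\frac12\ln(1-\varrho^2)$, and
\begin{equation}\label{eq:conditional}
Z_t\mid\F_{t-1}\sim N\bigl(\mu_t+\varrho\sigma_\epsilon\Phi^{-1}(\Theta_t),\,(1-\varrho^2)\sigma_\epsilon^2\bigr).
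\end{equation}
\item If $|\varrho|<\varrho_*$, two runs of step 3 on the same data, from any two initial states, approach each other almost surely at an exponential rate of at least $\HV+\frac12\ln(1-\varrho^2)$.
\item If $|\varrho|>\varrho_*$, then $\Theta_t$ is not a function of past returns, and the gain equals $\HV$.
\end{enumerate}
\end{proposition}

The model is thus observation-driven up to and including the threshold, and has a latent component beyond it. For a linear v-transform we have $S_t=\ind{\Theta_{t+1}>1-\delta}$ almost surely, and $S_t$ is independent of $(Z_s)_{s\leq t}$. Hence
\[
\cov(S_t,Z_{t+1})=\varrho\,\sigma_\epsilon\,\phi\bigl(\Phi^{-1}(\delta)\bigr),
\]
so that positive $\varrho$ makes downward moves raise volatility. At the threshold the model cannot be improved.

\begin{theorem}\label{thm:arma}
Every inversion of the Gaussian ARMA proxy process satisfies
\[
\E\,\var(Z_t\mid\F_{t-1})\;\geq\;e^{-2\HV}\sigma_\epsilon^2\;\geq\;\tfrac14\sigma_\epsilon^2 .
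\]
The first inequality is an equality for the causal inversion of Algorithm~\ref{alg:arma} with $\varrho=\varrho_*$.
\end{theorem}

For the symmetric v-transform, the simple rule $S_t=\ind{e_{t+1}>0}$ already has the maximal gain $\ln2$. However, its forecasts of $Z_t$ are truncated normal, and it reduces the variance only by the factor $1-2/\pi\approx0.36$. The freedom to choose the shape of the forecasts is what yields the factor $1/4$.

\begin{remark}
The proof of Proposition~\ref{prop:arma} uses only that $(V_t)$ is ergodic and that $e_t$ is standard normal, independent of the past, and equivalent to $V_t$ given the past. For any ergodic proxy process with continuous conditional distribution functions we may take $e_t=\Phi^{-1}(P_t([0,V_t]))$. The gain $\HV$ is then again attained by a causal inversion. This covers ergodic D-vine models with pair-copula densities.
\end{remark}

\subsection{Likelihood and an example}

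Part 1 of Theorem~\ref{thm:construction} gives the likelihood without any integration over the state. Let $\ell_n(\varrho)$ be the log-likelihood of $u_1,\ldots,u_n$ conditional on the pre-sample values of the proxy, and let $f_{1:n}=f_n\circ\cdots\circ f_1$. For all $|\varrho|<1$,
\[
\ell_n(\varrho)=\ell_n(0)+\ln\bigl(f_{1:n}(1)-f_{1:n}(0)\bigr)-\sum_{t=1}^n\ln p(v_t,s_t).
\]
It suffices to run the recursion from the two end points of the unit interval.

As an illustration, take the fit to Bitcoin returns with a linear v-transform in \citet[Table~1]{mcneil21}. It has $\delta=0.416$ and ARMA parameters $0.962$ and $-0.840$, so that $\sigma_\epsilon^2=0.834$ and $\HV=0.679$. Among all stationary models with this v-transform and proxy process, the least one-step prediction error for $Z_t$ is $0.214$, and it is attained at $\varrho=0.862$. These figures describe the range of the model class. They are not estimates of the leverage in the data.

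\section{GARCH-type models with given absolute returns}\label{sec:garch}

We now apply Theorem~\ref{thm:main} with the symmetric v-transform and centred normal forecasts. We write $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information.

\begin{theorem}\label{thm:garch}
Let $(A_t)$ be a positive, strictly stationary and ergodic process. There is a GARCH-type process $(X_t)$ such that $(|X_t|)$ has the law of $(A_t)$ if and only if the following conditions hold.
\begin{enumerate}
\item There is a variable $\sigma>0$, possibly on an extended probability space, such that given $(\bm A_{<0},\sigma)$ the variable $A_0$ is distributed as $\sigma|\xi|$ with $\xi$ standard normal.
\item $I(A_0;\sigma\mid\bm A_{<0})\leq\ln2$.
\end{enumerate}
Condition 1 determines the joint law of $(\bm A_{<0},A_0,\sigma)$, so condition 2 does not depend on the choice of $\sigma$.
\end{theorem}

Condition 1 holds automatically for stochastic volatility models without leverage. Condition 2 can often be checked from the marginal law of volatility alone.

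\begin{corollary}\label{cor:sv}
Let $A_t=\tau_t|\zeta_t|$, where $(\tau_t)$ is positive, strictly stationary and ergodic, and $(\zeta_t)$ is iid standard normal and independent of $(\tau_t)$. Then $(A_t)$ has the law of the absolute values of a GARCH-type process if and only if $I(A_0;\tau_0\mid\bm A_{<0})\leq\ln2$. It is sufficient that $\E\tau_0^2<\infty$ and
\begin{equation}\label{eq:sufficient}
\E\tau_0^2\leq4\exp\bigl(\E\ln\tau_0^2\bigr).
\end{equation}
If $\tau_0$ is log-normal, \eqref{eq:sufficient} says that the kurtosis of $\tau_0\zeta_0$ is at most $48$.
\end{corollary}

There is no restriction on the memory of $(\tau_t)$. Under the condition of the corollary, every statistic computed from absolute or squared returns has the same distribution under the latent volatility model as under an observation-driven one, at every sample size. The two models can differ only in the way that signs are related to later magnitudes.

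\section{Conclusion}\label{sec:conclusion}

Once the margin and an ergodic proxy process are fixed, the only further restriction on one-step forecasts is that their gain over independent inversion must not exceed the entropy of the v-transform. This gives the exact limit of one-step predictability for VT-ARMA processes and a model that attains it. It also shows that, within a budget of one bit per observation, absolute returns do not reveal whether volatility is latent.

The characterization concerns the law of one forecast together with the past of the proxy. It does not describe the possible joint laws of successive forecasts. The GARCH-type processes of Theorem~\ref{thm:garch} need not belong to a standard parametric family, and we have not studied the estimation of $\varrho$ in Algorithm~\ref{alg:arma}.

\appendix
\numberwithin{equation}{section}
\section{Proofs}\label{sec:proofs}

The proofs are given in logical order. We use the chain rules for conditional entropy $H(\cdot\mid\cdot)$ and conditional mutual information, and their continuity along increasing sequences of $\sigma$-fields; see \citet{gray11}.

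\subsection{Proof of Lemma~\ref{lem:bound}}

Factorizing $Q_0$ into the law of $Y_0$ and the law of $S_0$ given $Y_0$ yields $\E\,\lambda(Q_0)=i-k$, where
\[
i=I(Y_0;\bm S_{<0}\mid\bm Y_{<0}),\qquad k=H(S_0\mid\bm Y_{<1},\bm S_{<0}).
\]
Write $\bm S_{1:n}=(S_1,\ldots,S_n)$ and put
\[
a_n=H(\bm S_{1:n}\mid\bm Y_{<n+1}),\quad
i_n=I(Y_{n+1};\bm S_{1:n}\mid\bm Y_{<n+1}),\quad
k_n=H(S_{n+1}\mid\bm Y_{<n+2},\bm S_{1:n}).
\]
These are finite, and the chain rule gives $a_{n+1}-a_n=k_n-i_n$. By stationarity $i_n\uparrow i$ and $k_n\downarrow k$. If $i>k$, then $a_n\to-\infty$, which is impossible because $a_n\geq0$. \qed

\subsection{Proof of Theorem~\ref{thm:construction}}

\emph{Stationarity.} The pairs $(\bm Y_{<t},\Theta_t)$ form a Markov chain. Suppose that $\bm Y_{<t}$ has the prescribed law and that $\Theta_t$ is uniform and independent of it. Given $\bm Y_{<t}$, the triple $(\Theta_t,Y_t,S_t)$ has density $c_t$ with respect to the product of Lebesgue measure and $M_t$. By~\eqref{eq:norm}, $Y_t$ has conditional law $P_t$, and given $\bm Y_{<t+1}$ the pair $(S_t,\Theta_t)$ has density $c_t(\theta;Y_t,s)$.

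Now $f_t(\Theta_t)$ is the distribution function of this atomless law in lexicographic order, evaluated at $(S_t,\Theta_t)$. Hence $\Theta_{t+1}$ is uniform given $\bm Y_{<t+1}$. We have found an invariant distribution, and we take the corresponding two-sided stationary process $(Y_t,S_t,\Theta_t)$. Put $\Hc_t=\F_t\vee\sigma(\Theta_s:s\leq t+1)$. Given $\Hc_{t-1}$, the pair $(Y_t,S_t)$ has law $q_t$.

\medskip
\emph{Part 1.} Fix $m$. We claim that $|J_{m,t}|>0$ almost surely and that, given $\bm Y_{<t}$ and $S_m,\ldots,S_{t-1}$, the state $\Theta_t$ is uniform on $J_{m,t}$. This is true for $t=m$. If it is true for $t$, then under the same conditioning $(Y_t,S_t)$ has $M_t$-density
\[
\bar c_{m,t}(y,s)=\frac{1}{|J_{m,t}|}\int_{J_{m,t}}c_t(\theta;y,s)\,\rd\theta ,
\]
which is almost surely positive at $(Y_t,S_t)$. By Bayes' formula, once $(Y_t,S_t)$ is also given, $\Theta_t$ has density proportional to $c_t(\theta;Y_t,S_t)$ on $J_{m,t}$. The map $f_t$ is an indefinite integral of this function, so it carries that law to the uniform law on $f_t(J_{m,t})=J_{m,t+1}$. Moreover
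\begin{equation}\label{eq:length}
|J_{m,t+1}|=|J_{m,t}|\;\bar c_{m,t}(Y_t,S_t)>0 .
\end{equation}
This proves the claim. Multiplying~\eqref{eq:length} over $t=1,\ldots,n$ with $m=1$ gives the formula for the density.

As $m\to-\infty$, the conditioning $\sigma$-fields increase to $\F_{t-1}$ and the closed intervals $J_{m,t}$ decrease to $J_t$. Martingale convergence, applied to continuous functions of $\Theta_t$, shows that $\Theta_t$ is uniform on $J_t$ given $\F_{t-1}$.

\medskip
\emph{Invariant events.} Assume from now on that the scheme is extreme. We show that
\begin{equation}\label{eq:indep}
\text{every shift-invariant event $B$ is independent of }(\bm Y_{<0},q_0).
\end{equation}
We may assume $0<\P(B)<1$. Approximating $B$ by events that depend on finitely many times, and shifting these into the past, shows that $B\in\Hc_{-1}$ up to a null set. The conditional probability of $B$ given the whole process $(Y_t)$ is invariant, and so is constant by ergodicity. Thus $B$ is independent of $(Y_t)$. For bounded measurable $g$ and $w$ it follows that
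\[
\E\Bigl(g(\bm Y_{<0})\int w(y)\,q_0(\rd y,\rd s)\Bigm|B\Bigr)=\E\bigl(g(\bm Y_{<0})w(Y_0)\mid B\bigr)=\E\bigl(g(\bm Y_{<0})w(Y_0)\bigr).
\]
The law of $(\bm Y_{<0},q_0)$ given $B$ is therefore a scheme, and so is its law given the complement of $B$. The original scheme is a proper mixture of these two, so both are equal to it. This proves~\eqref{eq:indep}.

\medskip
\emph{Part 2.} Put $L_t=|J_t|$. On $\{L_t=0\}$ the state is known from $\F_{t-1}$, so $Q_t=q_t$. On $\{L_t>0\}$, part 1 shows that $Q_t$ has $M_t$-density
\[
\bar c_t(y,s)=L_t^{-1}\int_{J_t}c_t(\theta;y,s)\,\rd\theta .
\]
Continuity and monotonicity of $f_t$ give $J_{t+1}=f_t(J_t)$. Hence $L_{t+1}=0$ if $L_t=0$, and otherwise
\begin{equation}\label{eq:L}
L_{t+1}=L_t\,\bar c_t(Y_t,S_t)>0\quad\text{almost surely.}
\end{equation}
So the event $B=\{L_0>0\}\in\F_{-1}$ is invariant up to a null set.

Abbreviate $c=c_0(\Theta_0;Y_0,S_0)$ and, on $B$, $\bar c=\bar c_0(Y_0,S_0)$. Since $-x\ln x\leq1/e$ and $M_0$ has mass 2, the negative parts of $\ln c$ and $\mathbf 1_B\ln\bar c$ have expectation at most $2/e$. As $\E\ln c=\Lambda<\infty$, the variable $\ln c$ is integrable. The variable $\mathbf 1_B\ln\bar c$ is integrable too, because $\ln\bar c\leq\ln c+\bar c/c$ and $\E(\bar c/c\,;B)\leq1$.

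Let $\ell_t=\ln L_t$ on $B$ and $\ell_t=0$ elsewhere. By~\eqref{eq:L}, $\ell_1-\ell_0=\mathbf 1_B\ln\bar c$. For each $K>0$, the bounded variables $\max(\ell_1,-K)$ and $\max(\ell_0,-K)$ have equal means by stationarity, and their difference is dominated by $|\ell_1-\ell_0|$. Letting $K\to\infty$ gives
\begin{equation}\label{eq:zero}
\E\bigl(\lambda(Q_0);B\bigr)=\E(\ln\bar c\,;B)=0 .
\end{equation}
On the other hand, $B\in\Hc_{-1}$ and~\eqref{eq:indep} give $\E(\ln c\,;B)=\E(\lambda(q_0);B)=\Lambda\,\P(B)$. Subtracting, we obtain
\[
\E\bigl(D(q_0\,\|\,Q_0);B\bigr)=\E\bigl(\ln(c/\bar c);B\bigr)=\Lambda\,\P(B).
\]
If $\Lambda\leq0$, this forces $Q_0=q_0$ almost surely on $B$. The same equality holds off $B$, which proves part 2.

\medskip
\emph{Part 3.} Up to a null set, an invariant event belongs to $\Hc_{-1}$ and also depends only on times $t\geq0$. By the Markov property it is then determined by $(\bm Y_{<0},\Theta_0)$, and hence by $(\bm Y_{<0},q_0)$. By~\eqref{eq:indep} it is independent of itself, so the process is ergodic.

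If $\Lambda\leq0$, then $q_t=Q_t$ is $\F_{t-1}$-measurable, and therefore so is $\Theta_t$. By~\eqref{eq:length}, the ratio
\[
\frac{|J_{1,n+1}|}{\prod_{t=1}^nc_t(\Theta_t;Y_t,S_t)}=\prod_{t=1}^n\frac{\bar c_{1,t}(Y_t,S_t)}{c_t(\Theta_t;Y_t,S_t)}
\]
is a non-negative supermartingale with respect to $(\Hc_n)$, so it is almost surely bounded. The ergodic theorem applied to the denominator gives $\limsup_nn^{-1}\ln|J_{1,n+1}|\leq\Lambda$.

If $\Lambda>0$, then $Q_0=q_0$ cannot hold almost surely, by Lemma~\ref{lem:bound}. Hence $\P(L_0>0)$ is positive, and it equals one by ergodicity. Equation~\eqref{eq:zero}, whose proof did not use the sign of $\Lambda$, gives $\E\,\lambda(Q_0)=0$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Necessity follows from Lemma~\ref{lem:bound} and~\eqref{eq:Lambda}. For sufficiency let $G(\Pi)\leq\HV$, so that $\Pi$ is a scheme for $(V_t)$ with $\Lambda\leq0$.

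\medskip
\emph{Decomposition.} Schemes for $(V_t)$ are the probability measures on the compact metrizable space of pairs $(\bm V_{<0},q)$ that satisfy
\begin{equation}\label{eq:constraints}
\E\Bigl(g(\bm V_{<0})\int w(v)\,q(\rd v,\rd s)\Bigr)=\E\bigl(g(\bm V_{<0})w(V_0)\bigr)
\end{equation}
for $g$ and $w$ in countable dense sets of continuous functions. They form a compact, convex and metrizable set in the weak topology. Choquet's theorem \citep[Section~3]{phelps01} states that every point of such a set is the barycentre of a Borel probability measure carried by the extreme points. Hence $\Pi=\int_0^1\Pi_x\,\rd x$ for a Borel family of extreme schemes $\Pi_x$.

\medskip
\emph{Time-sharing.} The shift on $(V_t)$ has at most countably many eigenvalues. Choose $\gamma$ such that $e^{2\pi\mathrm ik\gamma}$ is not one of them for any integer $k\neq0$. Let $R_t=R_0+t\gamma$ on the circle $\mathbb R/\mathbb Z$, with $R_0$ uniform and independent of $(V_t)$. Expanding an invariant function in a Fourier series in $R_0$ shows that $Y_t=(V_t,R_t)$ is ergodic. Knowing $\bm Y_{<0}$ is equivalent to knowing $(\bm V_{<0},R_0)$.

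Define a scheme $\widetilde\Pi$ for $(Y_t)$ as follows. Given $R_0=x$, draw $(\bm V_{<0},q)$ from $\Pi_x$. Use $q$ as the forecast of $(V_0,S_0)$ and the point mass at $x$ as the forecast of $R_0$. Under $\widetilde\Pi$ the pair $(\bm V_{<0},q)$ has law $\Pi$, and the two schemes have the same value of $\Lambda$.

The scheme $\widetilde\Pi$ is extreme. Indeed, suppose that it is the average of two schemes. Under each of them $R_0$ is uniform and is forecast by the point mass at its true value. Since $R_0$ is independent of $(V_t)$, their conditional laws given $R_0=x$ satisfy the countably many constraints~\eqref{eq:constraints} for almost every $x$. These conditional laws average to the extreme scheme $\Pi_x$, so both equal $\Pi_x$.

Part 2 of Theorem~\ref{thm:construction} now gives a stationary process $(V_t,R_t,S_t)$ with the following property. If $\F_t=\sigma(V_s,S_s:s\leq t)$ and $q_0$ is the conditional law of $(V_0,S_0)$ given $\F_{-1}$ and $R_0$, then $(\bm V_{<0},q_0)$ has law $\Pi$.

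\medskip
\emph{Removing the rotation.} For each integer $k$, consider the martingale
\[
\E\bigl(e^{2\pi\mathrm ikR_0}\mid\F_t\bigr)=e^{-2\pi\mathrm ikt\gamma}\,\E\bigl(e^{2\pi\mathrm ikR_t}\mid\F_t\bigr).
\]
By stationarity its $L^2$ norm does not depend on $t$, so its increments vanish. Thus $R_0$ has the same conditional law given $\F_0$ as given $\F_{-1}$. In other words, $R_0$ and $(V_0,S_0)$ are conditionally independent given $\F_{-1}$, and $q_0$ is also the conditional law of $(V_0,S_0)$ given $\F_{-1}$ alone.

Finally, define $U_t$ from $(V_t,S_t)$ by~\eqref{eq:recover}. The law of $U_0$ is the mean of $Q$ under $\Pi$, which is uniform by Definition~\ref{def:spec}. So $(U_t)$ is an inversion that realizes $\Pi$. \qed

\subsection{Proof of Proposition~\ref{prop:arma}}

Consider the specification in which, given $\bm V_{<0}$ and an independent uniform $\Theta$,
\[
e_0\sim N\bigl(\varrho\Phi^{-1}(\Theta),1-\varrho^2\bigr),
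\]
and $S_0=1$ with probability $\Delta(V_0)$. Averaging over $\Theta$ gives a standard normal $e_0$, so Definition~\ref{def:spec} is satisfied. The formula for the relative entropy of two normal laws gives $G=-\frac12\ln(1-\varrho^2)$. By~\eqref{eq:Lambda}, $\Lambda\leq0$ if and only if $|\varrho|\leq\varrho_*$.

A location mixture of normal laws with a given variance determines its mixing distribution, so the scheme is extreme. Since $\varrho\neq0$, the forecast and the past determine $\Theta$. The conditional law of $\Phi^{-1}(\Theta)$ given $e_0$ is $N(\varrho e_0,1-\varrho^2)$, and hence
\[
\int_0^\theta c_t(x;V_t,s)\,\rd x=p(V_t,s)\,\Phi\!\left(\frac{\Phi^{-1}(\theta)-\varrho e_t}{\sqrt{1-\varrho^2}}\right).
\]
Algorithm~\ref{alg:arma} is therefore Algorithm~\ref{alg:general} for this scheme. Given $\Hc_{t-1}$ and $V_t$ we have $S_t=1$ with probability $\Delta(V_t)$, so the stationary version is a causal inversion. The remaining statements follow from parts 2 and 3 of Theorem~\ref{thm:construction} and from~\eqref{eq:Lambda}. For statement 2, note that any two runs started at time 1 lie in $J_{1,n+1}$ at time $n+1$. \qed

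\subsection{Proof of Theorem~\ref{thm:arma}}

Let $Q'$ be the conditional law of $e_0$ given $\F_{-1}$, with mean $m$ and variance $s^2$. Since $e_0$ is a function of $U_0$ given the past, Theorem~\ref{thm:main} and the data processing inequality give $\E\,D(Q'\,\|\,N(0,1))\leq\HV$. The normal law has maximal entropy for a given variance, so
\[
D\bigl(Q'\,\|\,N(0,1)\bigr)\geq\tfrac12(m^2+s^2-1)-\tfrac12\ln s^2 .
\]
As $\E(m^2+s^2)=1$, Jensen's inequality yields $\HV\geq-\frac12\E\ln s^2\geq-\frac12\ln\E s^2$. The bound follows because $\var(Z_0\mid\F_{-1})=\sigma_\epsilon^2s^2$ and $\HV\leq\ln2$. Equality at $\varrho=\varrho_*$ follows from~\eqref{eq:conditional} if $\HV>0$, and from the independent inversion if $\HV=0$. \qed

\subsection{Proof of Theorem~\ref{thm:garch}}

A mixture of the laws of $\sigma|\xi|$ determines the mixing distribution, because $\E\cos(z\sigma\xi)=\E\exp(-z^2\sigma^2/2)$ is a Laplace transform of the law of $\sigma^2$. Applying this conditionally on $\bm A_{<0}$ proves the last assertion.

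Suppose that condition 1 holds. Then $A_0$ has a continuous distribution function $F_A$ that is strictly increasing on $(0,\infty)$. Let $F_X$ be the symmetric distribution function whose absolute value has law $F_A$. Take $V_t=F_A(A_t)$ and $\vt(u)=|2u-1|$, so that $\vt(F_X(x))=F_A(|x|)$. Let $Q$ be the image of $N(0,\sigma^2)$ under $F_X$. The law $\Pi$ of $(\bm V_{<0},Q)$ is a forecast specification. Both $Q$ and $Q_0^*$ make the sign a fair coin independent of the magnitude, so
\[
G(\Pi)=I(A_0;\sigma\mid\bm A_{<0}).
\]

If condition 2 also holds, Theorem~\ref{thm:main} gives an inversion that realizes $\Pi$. The process $X_t=F_X^{-1}(U_t)$ has absolute values with the law of $(A_t)$. Its conditional law given $\bm X_{<t}$ is $N(0,\sigma_t^2)$ for an $\F_{t-1}$-measurable $\sigma_t>0$. Then $\xi_t=X_t/\sigma_t$ is standard normal and independent of the past, so $(X_t)$ is of GARCH type.

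Conversely, let $(X_t)$ be of GARCH type with $A_t=|X_t|$. Condition 1 holds with $\sigma=\sigma_0$, and $U_t=F_X(X_t)$ is an inversion that realizes $\Pi$. Theorem~\ref{thm:main} gives condition 2. \qed

\subsection{Proof of Corollary~\ref{cor:sv}}

The product of an ergodic process and an independent iid sequence is ergodic, and condition 1 of Theorem~\ref{thm:garch} holds with $\sigma=\tau_0$. This proves the equivalence.

The information $I(A_0;\tau_0\mid\bm A_{<0})$ is the mean relative entropy of the law of $A_0$ given $(\bm A_{<0},\tau_0)$ with respect to its law given $\bm A_{<0}$. Replacing the latter by any fixed law cannot decrease this mean. Choosing the half-normal law with second moment $\E\tau_0^2$ gives
\[
I(A_0;\tau_0\mid\bm A_{<0})\leq\E\,D\bigl(N(0,\tau_0^2)\,\|\,N(0,\E\tau_0^2)\bigr)=\tfrac12\bigl(\ln\E\tau_0^2-\E\ln\tau_0^2\bigr),
\]
and \eqref{eq:sufficient} says that the right-hand side is at most $\ln2$. If $\ln\tau_0^2$ is normal with variance $s^2$, the right-hand side is $s^2/4$ and the kurtosis is $3e^{s^2}$. Finally, $s^2/4\leq\ln2$ is equivalent to $3e^{s^2}\leq48$. \qed

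\subsection{Proof of Proposition~\ref{prop:student}}

Let $(A_t)$ be iid with the law of $|t_\nu|$. Condition 1 of Theorem~\ref{thm:garch} holds with $C=\nu/\sigma^2\sim\chi^2_\nu$ independent of the past. Since $C(1+A_0^2/\nu)$ is $\chi^2_{\nu+1}$ and independent of $A_0$, the information $I(A_0;\sigma)$ is the differential entropy of $\ln\chi^2_\nu$ minus that of $\ln\chi^2_{\nu+1}$.

The logarithm of a gamma variable with shape $x$ has differential entropy $b(x)=x+\ln\Gamma(x)-x\psi(x)$, and $b'(x)=1-x\psi'(x)$. Hence
\[
I(A_0;\sigma)=b(\nu/2)-b\bigl((\nu+1)/2\bigr)=\mathcal I(\nu).
\]
The representation
\[
x\psi'(x)=\int_0^\infty\frac{u/x}{1-e^{-u/x}}\,e^{-u}\,\rd u
\]
shows that $x\psi'(x)$ is strictly decreasing, and therefore so is $\mathcal I$. Since $\psi'(x)\geq x^{-2}$, we have $\mathcal I(\nu)\to\infty$ as $\nu\to0$. Also $\mathcal I(1)=\frac12(\ln4\pi-1-\gamma_{\mathrm E})\approx0.477<\ln2$, where $\gamma_{\mathrm E}$ is Euler's constant. So $\nu^*$ exists, is unique and is less than one. Theorem~\ref{thm:garch} gives the non-existence statement for $\nu<\nu^*$.

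The specification in the proof of Theorem~\ref{thm:garch} is an extreme scheme, by identifiability of the mixing distribution, and it has $\Lambda=\mathcal I(\nu)-\ln2$. Represent it by the state $\Theta=\bar G_\nu(\nu/\sigma^2)$, which is determined by the forecast. The conditional distribution function of $\Theta$ given $A_0$, evaluated at $\Theta$, is $\bar G_{\nu+1}((\nu+A_0^2)/\sigma^2)$. Algorithm~\ref{alg:general} thus becomes~\eqref{eq:student}, and the remaining statements follow from Theorem~\ref{thm:construction}. \qed

\end{document}
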